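\documentclass{birkjour}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Ellipticity without minimality]{Ellipticity without minimality for generalized neo-Hookean energies: Sobolev bijections in dimension three, diffeomorphisms in higher dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For incompressible stored energies that depend only on $|F|$, it is known that in the plane rank-one convexity makes every homogeneous deformation a global minimizer. This is shown to fail in every dimension $n\geq3$. The competitors are smooth volume-preserving diffeomorphisms if $n\geq4$, and volume-preserving, almost everywhere bijective $W^{1,1}$ maps if $n=3$. The energy $\sqrt{|F|^2-c}$ is rank-one convex on $\SL(n)$ for all $c\leq n$, but in these classes all its homogeneous deformations are minimizers only when $c\leq0$, that is, when it is convex. Applications are given to Knowles' material and to the closed-form solution of the azimuthal shear problem. The case of diffeomorphisms in dimension three is left open.
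\end{abstract}

\section{Introduction}

Many exact solutions of finite elasticity are found by restricting the energy to a family of shears. Gao and Ogden \cite{GO} treated in this way the azimuthal shear of an incompressible tube whose stored energy is a function $\hat W$ of the amount of shear. Voisei and Z\u{a}linescu \cite{VZ} corrected their extremality criteria and showed that the global minimizer of the restricted problem comes from a pointwise minimization. One would like to know whether such a solution also minimizes the energy when the restriction is removed.

The natural setting is the class of generalized neo-Hookean materials,
\begin{equation}
W(F)=\hat W(\gamma(F)),\qquad \gamma(F):=\sqrt{|F|^2-n},\qquad F\in\SL(n).\label{gnh}
\end{equation}
For $n=3$, such a $W$ is rank-one convex iff $\hat W$ is convex and nondecreasing \cite{DFZ,ZS}. For $n=2$ the same condition gives polyconvexity, hence quasiconvexity \cite{GMN,Mi}. By Jensen's inequality, the planar result extends to dimension $n$ iff the single function $\gamma$ is quasiconvex on $\SL(n)$.

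We prove that for $n\geq4$ the function $\gamma$ is not quasiconvex at any nontrivial simple shear. In the family $\sqrt{|F|^2-c}$, quasiconvexity is lost as soon as convexity is lost (Theorem \ref{main} and Corollary \ref{sharp}). For $n=3$ we obtain the same statements in $W^{1,1}$, the energy space of these materials, with competitors that preserve volume and are one-to-one almost everywhere. They are not claimed to be continuous. It follows that, for a smooth strongly elliptic material, the global minimizer among azimuthal shears need not be even a local minimizer in these classes (Corollary \ref{tube}).

Section 2 contains the statement and some preliminaries. The proof occupies Sections 3 and 4. Section 5 gives the applications, Section 6 compares the result and the method with earlier work, and Section 7 lists the conclusions.

\section{The result and some elementary facts}

We write $U:=(0,1)^n$, $\T:=\R/\Z$, $|F|$ for the Frobenius norm and $\langle\cdot\rangle$ for the mean of a periodic function. On $\SL(n)$ one has $|F|^2\geq n$. Set
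\[
S_t:=I+t\,e_1\otimes e_n,\qquad W_c(F):=\sqrt{|F|^2-c}\quad(c\leq n).
\]
Thus $\gamma=W_n$ and $\gamma(S_t)=|t|$. We use two classes of maps of $U$ onto itself.
\begin{itemize}
\item $\mathcal D$ consists of the time-one maps of smooth, time-dependent, divergence-free fields with compact support in $U$.
\item $\mathcal B\supset\mathcal D$ consists of the $w\in W^{1,1}(U;\R^n)$ that equal the identity near $\partial U$, satisfy $\det\nabla w=1$ a.e., and are measure-preserving bijections between two subsets of $U$ of full measure.
\end{itemize}
For $W:\SL(n)\to[0,\infty)$ put
\begin{equation}
QW(F):=\inf_w\int_UW(F\nabla w)\,dx,\qquad
\begin{cases}w\in\mathcal D&\text{if }n\geq4,\\ w\in\mathcal B&\text{if }n\leq3.\end{cases}\label{Q}
\end{equation}
By scaling, the average over any dilate of $U$ gives the same number. For $n\geq4$, the inequality $QW(F)<W(F)$ implies that $W$ is not quasiconvex in Morrey's sense.

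\begin{theorem}\label{main}
Let $n\geq3$ and let $W:\SL(n)\to[0,\infty)$ be continuous. Assume that, for some $c>0$,
\begin{equation}
W(F)\leq\sqrt{|F|^2-c}\quad\text{whenever $|F|$ is large enough.}\label{H}
\end{equation}
Then there are $\eps,t_0>0$ such that, with the competitors specified in (\ref{Q}),
\[
QW(S_t)\leq t-\eps\qquad\forall t\geq t_0.
\]
\end{theorem}

The following known facts give the other side of the comparison.

\begin{proposition}\label{easy}
Let $n\geq2$ and $c\leq n$.

\emph{(a)} $W_c$ is convex on every rank-one line in $\SL(n)$. If $c<n$, it is smooth and its second derivative on such lines is positive (strong ellipticity).

\emph{(b)} If $c\leq0$ or $n=2$, then $\int_UW_c(F\nabla w)\geq W_c(F)$ for all $F\in\SL(n)$ and $w\in\mathcal B$.
\end{proposition}

\begin{proof}
(a) On a line, $W_c^2$ is a quadratic polynomial with minimum at least $n-c$.

(b) For $c\leq0$ the function $W_c$ is convex on $\R^{n\times n}$. On $\SL(2)$ it coincides with the convex function $((F_{11}-F_{22})^2+(F_{12}+F_{21})^2+2-c)^{1/2}$. Jensen's inequality applies in both cases.
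\end{proof}

We call $u$ a \emph{periodic deformation with mean} $F$ if it is joined to $x\mapsto Fx$ by a smooth path $(u_\tau)$ of volume-preserving diffeomorphisms of $\R^n$ such that all the maps $u_\tau(x)-Fx$ are periodic with respect to one lattice.

\begin{lemma}\label{cut}
Let $u$ be a periodic deformation with mean $F$.

\emph{(a)} There is $C$ such that for every large $R$ there is a map $w_R$ of class $\mathcal D$ on $RU$, with $|\nabla w_R|\leq C$, for which $Fw_R-u$ is constant on the set of points of $RU$ at distance more than $C$ from the boundary.

\emph{(b)} If $W$ is continuous, then $QW(F)\leq\langle W(\nabla u)\rangle$. If moreover $\nabla u=F'$ on a periodic open set of volume fraction $\phi$, then
\[
QW(F)\leq\langle W(\nabla u)\rangle-\phi\,(W(F')-QW(F')).
\]
\end{lemma}

\begin{proof}
(a) Add constants to $F^{-1}u_\tau$ so that its displacement has mean zero. The Eulerian velocity $V$ of this path is periodic, divergence-free and of mean zero. Hence $V_i=\sum_j\partial_j\Omega_{ij}$, where $\Omega_{ij}:=\Delta^{-1}(\partial_jV_i-\partial_iV_j)$ is skew and periodic. Take $\psi_R\in C_c^\infty(RU)$ equal to $1$ at distance more than $1$ from the boundary, with derivatives bounded uniformly in $R$. The time-one map of the divergence-free field $\sum_j\partial_j(\psi_R\Omega_{ij})$ has the required properties.

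(b) Let $R\to\infty$ in (a). For the second assertion, first precompose $w_R$ with scaled copies of a nearly optimal map for $QW(F')$, placed on finitely many disjoint cubes that nearly fill the given set.
\end{proof}

\section{A layered deformation}

In this section and the next, $n\geq3$ and $W$ satisfies the hypotheses of Theorem \ref{main}. In particular $W(F)\leq|F|+C$ on $\SL(n)$. The mean of $\partial_nu_1$ is fixed by the boundary data, so we study the \emph{excess}
\[
e(F):=W(F)-F_{1n}.
\]
By (\ref{H}), when $F_{1n}$ is large and positive,
\begin{equation}
e(F)\leq\frac{|F|^2-F_{1n}^2-c}{2F_{1n}}.\label{exc}
\end{equation}

The idea is as follows. By (\ref{exc}), the excess is negative where all entries other than $F_{1n}$ are small. We arrange this, on average, in thin corrugated lanes. Outside the lanes we make $F_{1n}$ so large that the excess is negligible. The lanes then lag behind and must catch up by frequent slips. We shall gain energy if a slip costs only the distance between its endpoints, and not the length of a path over the corrugations.

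Put $m:=n-2$ and write $x=(x',s)=(\xi,y,s)\in\R\times\R^m\times\R$. Fix $\lambda\in(0,1)$ with $(1+2m)\lambda^2<c/4$, and set
\[
\beta:=\lambda^{1-n},\qquad A:=\operatorname{diag}(\beta,\lambda,\dots,\lambda)\in\SL(n).
\]
Let $A'$ be the upper left block of $A$ of order $n-1$.

\begin{lemma}\label{profile}
There exist an open ball $K\subset\R^m$ centred at $0$, a function $z\in C_c^\infty(\T\times K)$ with $\sigma:=1+\partial_\xi z>0$, and a map $g$, the time-one map of a smooth time-dependent divergence-free field with compact support in $\T\times\R^m$, such that $f:=g+(z\circ g)e_1$ satisfies
\begin{equation}
\int_{g^{-1}(\T\times K)}\frac{|A'\nabla f|^2+\lambda^2(\sigma\circ g)^2-c}{1+\sigma\circ g}\,dx'<0.\label{neg}
\end{equation}
\end{lemma}

\begin{proof}
Choose a smooth $p:\T\to(0,\infty)$ of mean $1$ such that
\[
4\beta^2\langle p^2(1+p)^{-3}\rangle<c/4.
\]
Any such function that is small outside a short interval will do. Let $\kappa(0)=0$ and $\kappa'=(1+p)/2$. We claim that
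\[
I_0:=\int_0^1\frac{p^2}{1+p}\Big[\frac{\beta^2}{\kappa'^2}+m\lambda^2\Big(\frac{\kappa'}p\Big)^{2/m}+\frac{\lambda^2}{p^2}-c\Big]d\xi<0.
\]
The first term contributes less than $c/4$. Since $(\kappa'/p)^{2/m}\leq1+(\kappa'/p)^2$, the second contributes at most $m\lambda^2\langle p+(1+p)/4\rangle=\frac32m\lambda^2$. The third contributes at most $\lambda^2$, and the fourth at most $-c/2$ by Jensen's inequality. This proves the claim.

Let $\psi$ be smooth, radial and compactly supported in the open unit ball of $\R^m$, with $0\leq\psi\leq1$ and $\psi=1$ for $|y|\leq r_0$. Put $\varrho(\xi,y):=1+\psi(y)(p(\xi)-1)$. Let $\bar\varrho(\xi,y)$ be the average of $\varrho(\xi,\cdot)$ over the ball of radius $|y|$ about $0$, and set
\[
Y(\xi,y):=(\bar\varrho/\kappa')^{1/m}y.
\]
The symmetric matrix $\nabla_yY$ has the tangential eigenvalue $(\bar\varrho/\kappa')^{1/m}$, of multiplicity $m-1$, and the radial eigenvalue $(\bar\varrho/\kappa')^{1/m}\varrho/\bar\varrho$. So its determinant is $\varrho/\kappa'$, and its inverse is bounded independently of $\psi$.

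For $\eta>0$ let $K:=\{|y|<\eta\}$ and
\[
k(\xi,y):=\big(\kappa(\xi),\eta Y(\xi,y/\eta)\big),\qquad
l(\xi,y):=\Big(\int_0^\xi\varrho(\xi',y/\eta)\,d\xi',\,y\Big).
\]
Both are diffeomorphisms of $\T\times\R^m$ with Jacobian $\varrho(\xi,y/\eta)$. Thus $g:=l\circ k^{-1}$ preserves volume. Define $z$ by $l^{-1}=\mathrm{id}+ze_1$. Then $z\in C_c^\infty(\T\times K)$, $\sigma\circ l=1/\varrho$ and $f=k^{-1}$. The substitution $x'=k(\xi,y)$ turns the integral in (\ref{neg}) into
\[
\int_{\T\times K}\frac{\varrho^2}{1+\varrho}\Big[|A'(\nabla k)^{-1}|^2+\frac{\lambda^2}{\varrho^2}-c\Big]d\xi\,dy,
\]
with $\varrho$ evaluated at $(\xi,y/\eta)$. The off-diagonal block of $\nabla k$ is $O(\eta)$, so
\[
|A'(\nabla k)^{-1}|^2=\beta^2/\kappa'^2+\lambda^2|(\nabla_yY)^{-1}|^2+O(\eta).
\]
The integral divided by $|K|$ therefore tends to $I_0$ as first $\eta\to0$ and then $r_0\to1$. We fix $\psi$ and $\eta$ for which it is negative.

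Replacing $p$ by $1+\tau(p-1)$, $0\leq\tau\leq1$, joins the identity to $g$ through volume-preserving maps. The velocity field corresponds to a closed $m$-form on $\T\times\R^m$. This form is exact: for $m\geq2$ the cohomology vanishes, and for $m=1$ there is no flux through the invariant circle $y=0$. Cutting off a primitive at large $|y|$ gives a field with compact support and leaves $g$ unchanged on $g^{-1}(\T\times K)$.
\end{proof}

We lift $g$ to $\R^{n-1}$. We repeat $g$, $z$ and $K$ periodically in $y$, with a period so large that the supports are disjoint. Let $\chi(y)$ be smooth with the same period, with $\chi=0$ on the copies of $\overline K$ and $0<\chi\leq1$ elsewhere. For $L\geq1$ and an integer $M\geq2$ put
\[
d:=Le_1+e_n,\qquad\zeta:=z/L,\qquad\theta:=1-1/M,\qquad h:=2/(LM).
\]
For $0<\delta\leq h/2$ let $\vartheta:\R\to\R$ be smooth and nondecreasing, with $\vartheta=0$ on $[0,h-\delta]$ and $\vartheta(s+h)=\vartheta(s)+2$. Define the volume-preserving diffeomorphisms
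\begin{align*}
G(x)&:=(g(x'),s),\\
H(x)&:=x+\big(Ls+\theta\,[\,2\chi(y)s/h+(1-\chi(y))\vartheta(s)\,]\big)e_1,\\
\Psi(x)&:=A\big((x',0)+(s+\zeta(x'))d\big),
\end{align*}
and let $u:=\Psi\circ H\circ G$. Since $Lh+2\theta=2$, we have $H(x+he_n)=H(x)+2e_1+he_n$. Deforming $\vartheta$ to $2s/h$, $\zeta$ to $0$ and $g$ to the identity shows that $u$ is a periodic deformation with mean
\[
F_M:=AS_{L(M+1)}=A+t_M\,e_1\otimes e_n,\qquad t_M:=\beta L(M+1).
\]
The \emph{lanes} are the points $x$ for which the $y$-component of $G(x)$ lies in a copy of $K$. The \emph{slip zone} $\Sigma$ is the part of the lanes where $s\in(h-\delta,h)+h\Z$.

\begin{lemma}\label{bulk}
There exist $L$ and $\eps_0>0$ such that $\langle e(\nabla u)\mathbf 1_{\R^n\setminus\Sigma}\rangle\leq-2\eps_0$ for all large $M$ and all $\delta,\vartheta$ as above.
\end{lemma}

\begin{proof}
In the lanes, at $s=0$,
\[
u=A\big(f,\,z\circ g/L\big),\qquad\partial_su=\beta L(1+\sigma\circ g)e_1+\lambda(\sigma\circ g)e_n.
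\]
For large $L$, (\ref{exc}) gives
\[
e(\nabla u)\leq\frac{|A'\nabla f|^2+\lambda^2(\sigma\circ g)^2-c+O(L^{-2})}{2\beta L(1+\sigma\circ g)}.
\]
Using (\ref{neg}), fix $L$ so that the right side has negative integral and (\ref{exc}) holds for $F_{1n}\geq L$.

For $0\leq s\leq h-\delta$, the only change in $\nabla u$ is that $\nabla\zeta$ is evaluated at a point shifted by $Ls\leq2/M$. By uniform continuity, the part of the lanes outside $\Sigma$ contributes at most $-3\eps_0$ to the mean for all large $M$, with $\eps_0>0$ independent of $M$, $\delta$ and $\vartheta$.

Outside the lanes $\zeta=0$ and $\partial_su_1\geq L(1+(M-1)\chi)$. The other entries of $\nabla u$ are bounded independently of $M$, $\delta$ and $\vartheta$, because $|2s/h-\vartheta|\leq2$. By (\ref{exc}), $e(\nabla u)\leq C/(1+(M-1)\chi)$ there. By dominated convergence this contributes less than $\eps_0$ for large $M$.
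\end{proof}

From now on $L$ is fixed and $\Lambda:=\max|\nabla\zeta|$. For $|\alpha|\leq1/(2L)$ we record the estimate
\begin{equation}
b=A(e_1+\alpha d)=\beta(1+\alpha L)e_1+\lambda\alpha e_n\quad\Longrightarrow\quad|b|-b_1\leq\alpha^2.\label{chord}
\end{equation}

\section{Two ways of shortening a slip}

For $n\geq4$ we send the slipping material through thin tubes in which the corrugation has been flattened. The tubes surround lines of codimension $m\geq2$, and this makes the flattening cheap. We write $X=(X_1,X'')\in\R\times\R^m$.

\begin{lemma}\label{tubes}
Let $m\geq2$, $M\geq2$ and $\eps'>0$. There exist a smooth function $\tilde\zeta$ and a smooth field $X$ on $\R\times K$, of period $M-1$ in $\xi$ and equal to $0$ and $\theta e_1$, respectively, near $\R\times\partial K$, such that:

\emph{(i)} $\operatorname{div}X=0$, $X_1>0$, and the time-one map of $X$ is the translation by $\theta e_1$. Moreover, $X$ is joined to $\theta e_1$ by a smooth path of fields with all the properties stated so far.

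\emph{(ii)} Each of the functions
\[
\mathbf 1_{\{\tilde\zeta\neq\zeta\}},\qquad|\nabla\tilde\zeta-\nabla\zeta|,\qquad|X''|,\qquad
\Big(|X\cdot\nabla\tilde\zeta|-\frac{\Lambda X_1}{M-1}\Big)_+
\]
has mean less than $\eps'$ on $\R\times K$.
\end{lemma}

\begin{proof}
In this proof $C$ depends only on $m$ and $\Lambda$. Let $N\geq3$ be an integer. Cover the projection of $\operatorname{supp}\zeta$ by closed cubes $q\subset K$ from a grid of mesh $\ell\leq N^{-2}$. Outside these cubes put $\tilde\zeta=0$ and $X=\theta e_1$. In each cube we use a scaled copy of one construction.

\emph{The tubes.} Let $q'$ be the concentric closed cube of side $(1-2/N)\ell$. Choose distinct points $a_1,\dots,a_N$ in the interior of $q$, all on one hyperplane that misses $q'$. Let $\Omega_k$ be a convex open neighbourhood of the convex hull of $q'\cup\{a_k\}$ whose closure is interior to $q$ and contains no other $a_j$. Let $\psi_k\geq0$ be smooth and positive exactly on $\Omega_k$, and let $\varphi_k^\tau$ be the flow of $\psi_k(y)(y-a_k)$. This flow moves the points of $\Omega_k$ outward along rays from $a_k$ and fixes all other points.

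Take $r\in(0,1)$ so small that each ball $B(a_k,2r\ell)$ lies in $\Omega_k$ and misses the other $\overline{\Omega_j}$. Put $B_k:=B(a_k,r\ell)$, and choose $T$ with $\varphi_k^T(B_k)\supset q'$ for all $k$.

\emph{The field.} Let $\xi_k:=k\theta/N$ and $I_k:=[\xi_{k-1},\xi_k]$. Let $\tau(\xi)$ be smooth and $\theta$-periodic. On each $I_k$ let it vanish near the ends, increase to $T$, remain there on a fraction $1-1/N$ of the interval, and then decrease. Put
\[
Y(\xi,a):=\varphi_k^{\tau(\xi)}(a)\quad(\xi\in I_k+\theta\Z),\qquad J:=\det\nabla_aY,\qquad\bar J(a):=\int_0^\theta J\,d\xi.
\]
The curves $\Gamma_a(\xi):=(\xi,Y(\xi,a))$ foliate $\R\times q$. Define
\[
X(\Gamma_a(\xi)):=\frac{\bar J(a)}{J(\xi,a)}\,\Gamma_a'(\xi).
\]
In the coordinates $(\xi,a)$ the volume element is $J\,d\xi\,da$ and $X=(\bar J/J)\partial_\xi$. Hence $\operatorname{div}X=0$, and every orbit advances by $\theta$ in time $\int_0^\theta(J/\bar J)\,d\xi=1$. Near $\partial q$ we have $X=\theta e_1$. The field has period $\theta$, hence period $M\theta=M-1$. Scaling the function $\tau$ down to $0$ gives the path in (i).

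If $\Theta(x',\cdot)$ is positively homogeneous of degree one, then
\begin{equation}
\Theta(x',X)\,dx'=\Theta(\Gamma_a,\Gamma_a')\,d\xi\,\bar J(a)\,da.\label{leaf}
\end{equation}
Also $\int_q\bar J=\theta|q|$ and $\int_{B_k}\bar J\geq(\theta/N)(1-1/N)|q'|$. So the curves with $a\notin\bigcup_kB_k$ carry a fraction at most $C/N$ of the measure $\bar J\,da$.

\emph{The function.} Put
\[
\zeta_k(\xi,y):=\zeta\Big(\xi_k-\frac{\xi-\xi_k}{M-1},\,y\Big).
\]
Then $\zeta_k$ has period $M-1$, and $|\nabla\zeta_k|\leq\Lambda$, $|\partial_\xi\zeta_k|\leq\Lambda/(M-1)$, $|\zeta_k-\zeta|\leq\Lambda$. Since $\zeta$ has period $1$, the functions $\zeta_k$ and $\zeta$ agree for $\xi\in\xi_k+\theta\Z$. Therefore
\begin{equation}
|\zeta_k-\zeta|\leq2\Lambda/N\qquad\text{for }\xi\in I_k+\theta\Z.\label{close}
\end{equation}
Let $\omega_k(y)$ be a smooth nonincreasing function of $|y-a_k|$, equal to $1$ on $B_k$ and supported in $B(a_k,2r\ell)$, with $|\nabla\omega_k|\leq2/(r\ell)$. Define
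\[
\tilde\zeta:=\zeta+\sum_k\omega_k(\zeta_k-\zeta).
\]

\emph{The estimates.} The first two means in (ii) are at most $CNr^m$ and $CNr^{m-1}/\ell$. Over each translate of $I_k$, the $y$-component of $\Gamma_a$ travels a distance at most $2\sqrt m\,\ell$. By (\ref{leaf}), the third mean is at most $CN\ell\leq C/N$.

Over such an interval the variation of $\tilde\zeta\circ\Gamma_a$ is at most $C/N$. Indeed, if $a\notin\Omega_k$, the curve is parallel to $e_1$ and $|\partial_\xi\tilde\zeta|\leq\Lambda$. If $a\in\Omega_k$, then $\tilde\zeta=\zeta+\omega_k(\zeta_k-\zeta)$ along the curve, its length is at most $C/N$, the variation of $\omega_k$ is at most $2$, and (\ref{close}) applies.

Let $\Theta(x',X)$ denote the fourth function in (ii). The integral of $\Theta(\Gamma_a,\Gamma_a')$ over any $[j\theta,(j+1)\theta]$ is thus at most $C$ for every $a$. If $a\in B_k$, it is at most $C/N$: outside $I_k+\theta\Z$ the curve is parallel to $e_1$ and $\tilde\zeta=\zeta_k$ on it, so $\Theta$ vanishes. By (\ref{leaf}), the fourth mean is at most $C/N$.

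It remains to choose $N$ large, then $\ell$, and then $r$ small. The last choice uses $m\geq2$.
\end{proof}

For $n=3$ we let thin needles of material pass through the rest of the body. A \emph{rearrangement} is a map of $\R^3$, bijective up to null sets, which is affine with determinant $1$ on each of finitely many nonoverlapping compact convex polyhedra and is the identity elsewhere. The union of these polyhedra is its support. Compositions of rearrangements are rearrangements. For a piecewise smooth map $v$ we write $[v]$ for the jump, $\mathbf n$ for the unit normal to the jump set, and $\mathcal J(v):=\int|[v]|\,d\mathcal H^2$.

\begin{lemma}\label{needles}
Let $\Psi,\Gamma$ be smooth diffeomorphisms of $\R^3$ with Jacobian $1$, let $V$ be bounded, open and convex, and let $w$ be a rearrangement supported in $\Psi^{-1}(V)$. Put $v:=\Psi\circ w\circ\Gamma$. For every $\eps'>0$ there is $\hat v\in W^{1,1}_{\rm loc}(\R^3;\R^3)$ such that:

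\emph{(i)} $\hat v$ is a measure-preserving bijection up to null sets, and $\det\nabla\hat v=1$ a.e.;

\emph{(ii)} $\hat v=v$ outside a set $Z\subset(\Psi\circ\Gamma)^{-1}(V)$ with $|Z|<\eps'$ and $\int_Z|\nabla\hat v|\leq\mathcal J(v)+\eps'$.
\end{lemma}

\begin{proof}
\emph{One step.} We first find a rearrangement $w'$, supported in $\Psi^{-1}(V)$, such that $v':=\Psi\circ w'\circ\Gamma$ satisfies (ii) and $\mathcal J(v')<\eps'$.

The map $w$ jumps on finitely many polygons. With $D:=\nabla\Gamma\circ\Gamma^{-1}$, a change of variables gives
\begin{equation}
\mathcal J(v)=\int|\Psi(w^+)-\Psi(w^-)|\,|D^T\mathbf n|\,d\mathcal H^2\label{jump}
\end{equation}
over these polygons. Cover them, except for area $\eta$, by finitely many disjoint closed squares $q_i$ of side $\ell\leq\eta$, near each of which $w$ is affine on either side. Below, $C$ depends only on $w,\Psi,\Gamma$ and $V$.

Let $x_i$ be the centre of $q_i$. The segment from $\Psi(w^-(x_i))$ to $\Psi(w^+(x_i))$ lies in $V$. Inscribe a fine polygonal line in its preimage under $\Psi$ and perturb the edges separately. This gives nondegenerate oriented segments $E_{i1},\dots,E_{iN}\subset\Psi^{-1}(V)$ such that
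\[
\sum_j\operatorname{length}\Psi(E_{ij})\leq|\Psi(w^+(x_i))-\Psi(w^-(x_i))|+\eta,
\]
and such that the gaps in the chain $w^-(x_i),E_{i1},\dots,E_{iN},w^+(x_i)$ add up to at most $\eta$. By general position in $\R^3$, we may take all the $E_{ij}$ disjoint from one another and from all the sets $w^+(\partial q_{i'})$.

Use positively oriented coordinates in which $q_i=[0,\ell]^2\times\{0\}$ and $\mathbf n=e_3$. For small $\varsigma>0$ define a rearrangement $\pi$ of the box $[0,\ell]^2\times[0,\varsigma]$ as follows. It maps the plate $P_i:=[0,\ell]^2\times[0,\varsigma^2]$ onto the needle $[0,\ell]\times[0,\ell\varsigma]\times[0,\varsigma]$ by
\[
(x_1,x_2,x_3)\mapsto(\ell x_3/\varsigma^2,\ \varsigma x_1,\ \varsigma x_2/\ell).
\]
It maps the rest of the box onto $[0,\ell]\times[\ell\varsigma,\ell]\times[0,\varsigma]$ by an affine map with gradient $\operatorname{diag}(1,1-\varsigma,(1-\varsigma)^{-1})$. We do this for every $i$.

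Cut the $i$-th needle crosswise into $N$ equal parts $N_{ij}$. Fix an affine map $T_{ij}$ of determinant $1$, independent of $\varsigma$, which sends the oriented segment
\[
w^+\big([(j-1)\ell/N,\,j\ell/N]\times\{(0,0)\}\big)
\]
onto $E_{ij}$. For small $\varsigma$ the sets $w(N_{ij})$ and $T_{ij}w(N_{ij})$ do not overlap. Let $\Theta$ be the rearrangement that exchanges them by $T_{ij}$ and $T_{ij}^{-1}$. Put $w':=\Theta\circ w\circ\pi$.

Let $\varsigma\to0$ with all other choices fixed. Outside the plates, $\nabla w'$ stays bounded, and $w'=w$ except on a set whose measure tends to $0$. On the $j$-th of the $N$ horizontal slices of $P_i$ one has
\[
\nabla w'=N\varsigma^{-2}\,\vec E_{ij}\otimes\mathbf n+O(\varsigma),
\]
where $\vec E_{ij}$ is the vector of $E_{ij}$. Each vertical segment of this slice is mapped onto a translate of $E_{ij}$ by $O(\varsigma)$. Hence the integral of $|\nabla v'|$ over the modified set tends to
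\[
\sum_{i,j}\operatorname{length}\Psi(E_{ij})\int_{q_i}|D^T\mathbf n|\,d\mathcal H^2\leq\mathcal J(v)+C\eta.
\]

All jumps of $w'$ are bounded by $\operatorname{diam}\Psi^{-1}(V)$. The points outside the plates whose images are moved by $\Theta$ form a bounded number of convex polyhedra, each within distance $O(\varsigma)$ of a segment. Their boundaries, and the side walls of the boxes, have total area $O(\varsigma)$. The uncovered part of the old jump set has area at most $\eta$. Apart from these sets, $w'$ jumps by $O(\varsigma)$ on the top of each box, and by a total of at most $C\eta+O(\varsigma)$ across the $N+1$ horizontal faces of the slices of each plate. By (\ref{jump}), $\limsup_{\varsigma\to0}\mathcal J(v')\leq C\eta$. Taking $\eta$ and then $\varsigma$ small completes the step.

\emph{Iteration.} Starting from $v_0=v$, apply the step repeatedly with tolerances $\eps_k\leq2^{-k-2}\eps'$, $k\geq1$. We obtain maps $v_k$ and modified sets $Z_k$. Since $\nabla v_{k-1}$ is locally bounded, we may take $\eps_k$ so small that also $\int_{Z_k}|\nabla v_{k-1}|\leq2^{-k}$. We have
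\[
\sum_k\int_{Z_k}|\nabla v_k|\leq\mathcal J(v)+2\sum_k\eps_k.
\]
So the absolutely continuous parts $\nabla v_k$ of the derivatives converge in $L^1_{\rm loc}$, while the singular parts have mass $\mathcal J(v_k)\to0$.

The inverses $v_k^{-1}$ and $v_{k-1}^{-1}$ agree outside a set of measure $|Z_k|$. By the Borel--Cantelli lemma, the sequences $(v_k)$, $(\nabla v_k)$ and $(v_k^{-1})$ are eventually constant at almost every point. The limit $\hat v$ is therefore in $W^{1,1}_{\rm loc}$ and satisfies (i) and (ii), with $Z=\bigcup_kZ_k$.
\end{proof}

\begin{proposition}\label{gain}
$QW(F_M)\leq t_M-\eps_0$ for all large $M$.
\end{proposition}

\begin{proof}
Constants $C$ are independent of $M$, $\delta$ and $\eps'$.

\emph{The case $n\geq4$.} Take $\tilde\zeta$ and $X$ from Lemma \ref{tubes}, repeated periodically in $y$, and let $\Phi_\tau$ be the flow of $X$. Replace $\zeta$ by $\tilde\zeta$ in $\Psi$. For $y$ in a copy of $K$, replace $H(x)$ by
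\[
\big(\Phi_{\vartheta(s)}(x'+Lse_1),\,s\big).
\]
This agrees with $H(x)$ when $y$ is near $\partial K$, and also when $\vartheta(s)$ is an integer. The resulting map $\tilde u$ is a periodic deformation with mean $F_M$, by Lemma \ref{tubes} (i). Its periods in $\xi$ and $s$ are $M-1$ and $(M-1)h$.

Outside $\Sigma$ only the change of $\zeta$ matters. By Lemma \ref{tubes} (ii) and the linear growth of $W$, it alters the mean in Lemma \ref{bulk} by at most $C\eps'$.

In $\Sigma$ we have $\nabla\tilde u=\vartheta'(s)\,B\otimes e_n+O(1)$, where
\[
B:=A\big((X,0)+(X\cdot\nabla\tilde\zeta)d\big)
\]
is evaluated at $\Phi_{\vartheta(s)}(g(x')+Lse_1)$. The term $O(1)$ depends on $X$ and $\tilde\zeta$ but not on $\delta$. Thus $e(\nabla\tilde u)\leq\vartheta'(s)(|B|-B_1)+O(1)$.

Write $X\cdot\nabla\tilde\zeta=\alpha X_1+\rho$, where $|\alpha|\leq\Lambda/(M-1)$ and $|\rho|$ is the fourth function in Lemma \ref{tubes} (ii). The function $b\mapsto|b|-b_1$ is sublinear, so for large $M$ the estimate (\ref{chord}) gives
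\[
|B|-B_1\leq\frac{\Lambda^2X_1}{(M-1)^2}+C(|X''|+|\rho|).
\]
The mean of $X_1$ is $\theta\leq1$, the map $x'\mapsto\Phi_{\vartheta(s)}(g(x')+Lse_1)$ preserves volume, and $\langle\vartheta'\rangle=LM$. Consequently
\[
\limsup_{\delta\to0}\,\langle e(\nabla\tilde u)\rangle\leq-2\eps_0+C/M+CM\eps'.
\]
Choose $M$ large, then $\eps'$, then $\delta$, and apply Lemma \ref{cut} (b).

\emph{The case $n=3$.} Now $K$ is an interval. Choose $\vartheta$ affine on an interval $[s_1,s_2]\subset(h-\delta,h)$ on which it increases from $\delta$ to $2-\delta$. Apply Lemma \ref{cut} (a) to $u$, and absorb the additive constant into $\Psi$. Let $V$ be the image under $F_M$ of a cube concentric with $RU$. Since $u(x)-F_Mx$ is bounded, we can choose this cube so that $F_Mw_R=u$ near the closure of $u^{-1}(V)$, while $u^{-1}(V)$ covers $RU$ except for a boundary layer of bounded width.

For each copy of $K$ and each translate of $[s_1,s_2]$ by $h\Z$ away from the boundary, choose one long box
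\[
P=[\xi_1,\xi_2]\times\overline K\times[s_1,s_2]\subset G(u^{-1}(V)).
\]
There are $O(R^2)$ boxes, and we choose them so that their preimages under $G$ end within bounded distance of $\partial(RU)$.

On $P$ the map $H$ is an affine shear. Replace it by the translation that agrees with $H$ on the middle horizontal plane of $P$. At each end a triangular prism then protrudes from $H(P)$ and a congruent prism is left empty. Move the first onto the second by a half-turn about an axis parallel to $e_2$. The modified map is $w\circ H$ for a rearrangement $w$. Let $v:=\Psi\circ w\circ H\circ G$ on $u^{-1}(V)$ and $v:=F_Mw_R$ on the rest of $RU$.

Since $v(x)=F_Mx$ near $\partial(RU)$, the divergence theorem gives
\begin{equation}
\int_{RU}W(\nabla v)+\mathcal J(v)-t_MR^3=\int_{RU}e(\nabla v)+\int\big(|[v]|-[v]_1\mathbf n_3\big)\,d\mathcal H^2.\label{book}
\end{equation}
We estimate the right side, with $C_M$ denoting constants independent of $\delta$ and $R$.
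\begin{itemize}
\item The boundary layer and the ends of the boxes contribute $O(R^2)$, for fixed $M$ and $\delta$.
\item The complement of $\Sigma$ contributes at most $-2\eps_0R^3+O(R^2)$, by Lemma \ref{bulk}.
\item Inside the boxes $|\nabla v|\leq C$. In the rest of $\Sigma$ we have $|\nabla v|\leq C(1+\vartheta')$, and $\vartheta$ increases there by $2\delta$ per period. The side walls of the boxes have height at most $\delta$ and carry bounded jumps. These terms contribute at most $C_M\delta R^3$.
\item On the top and bottom of a box, away from its ends, $w\circ H$ jumps by $\theta'e_1$ with $\theta'=\theta+O(\delta)$. So
\[
[v]=A\big(\theta'e_1+(\zeta(\xi+\theta',y)-\zeta(\xi,y))\,d\big)
\]
for some $(\xi,y)$. Since $\zeta$ has period $1$ and $\delta\leq1/M$, the difference in this formula is at most $C/M$ in modulus. By (\ref{chord}), $|[v]|-[v]_1\leq C/M^2$ for large $M$. These faces have total area at most $CMR^3$, so they contribute at most $CR^3/M$.
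\end{itemize}
Choosing $M$ large, then $\delta$ small, then $R$ large makes (\ref{book}) less than $-\frac32\eps_0R^3$.

Finally apply Lemma \ref{needles} with $\Gamma=H\circ G$. It changes $v$ only in $u^{-1}(V)$, and the new map $F_M^{-1}\hat v$ is of class $\mathcal B$ on $RU$. Since $0\leq W(F)\leq|F|+C$,
\[
\int_{RU}W(\nabla\hat v)\leq\int_{RU}W(\nabla v)+\mathcal J(v)+C\eps'.
\]
The conclusion follows for small $\eps'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
It remains to remove the stretch $A$. Write $A=A_2A_1$, with
\[
A_1:=\operatorname{diag}(\beta,\beta^{-1/m}I_m,1),\qquad A_2:=\operatorname{diag}(1,\lambda^{-1/m}I_m,\lambda).
\]
There are $\Z^n$-periodic deformations $G_1,G_2$ with mean $I$ such that $G_1$ acts only on the variables $(\xi,y)$, $G_2$ acts only on $(y,s)$, and $G_i(x)=A_ix$ when these variables are small. To obtain them, cut off a potential of the divergence-free field $(\log A_i)x$ in these $n-1$ variables, repeat it periodically, and take the time-one map.

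Given a large $t$, let $M$ be maximal with $t_M\leq t$. Choose a smooth $T$ such that $T'$ is $1$-periodic with mean $t$, $T'\geq t_M$ everywhere, and $T'=t_M$ on $[-\frac14,\frac14]$. The map
\[
\bar u:=G_2\circ(\mathrm{id}+T(s)e_1)\circ G_1
\]
is a periodic deformation with mean $S_t$, and
\[
\nabla\bar u=\nabla G_2\,\nabla G_1+T'(s)\,e_1\otimes e_n.
\]
The first term is bounded independently of $t$, and its $(1,n)$ entry is zero. By (\ref{exc}), $e(\nabla\bar u)\leq C/t_M$. On a cube $O$ about the origin, independent of $t$, we have $\nabla\bar u=F_M$. Lemma \ref{cut} (b) and Proposition \ref{gain} yield
\[
QW(S_t)-t\leq C/t_M-\eps_0|O|,
\]
which is at most $-\eps_0|O|/2$ for large $t$.
\end{proof}

\section{Application to shear problems of elasticity}

\begin{corollary}\label{sharp}
Let $n\geq3$, with the competitors specified in (\ref{Q}).

\emph{(a)} For $c\leq n$, one has $QW_c=W_c$ on $\SL(n)$ iff $c\leq0$. If $0<c\leq n$, then $QW_c(S_t)<W_c(S_t)$ for all large $t$.

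\emph{(b)} There is $\eps_1>0$ such that $Q\gamma(S_t)\leq t-\eps_1\min(t,1)$ for every $t>0$.
\end{corollary}

\begin{proof}
(a) Use Proposition \ref{easy} (b), Theorem \ref{main} and $W_c(S_t)\geq t$.

(b) For $t\geq t_0$ this is Theorem \ref{main}. For $t<t_0$ take $u=\mathrm{id}+T(s)e_1$, where $T'\geq0$ is smooth and $1$-periodic, has mean $t$, and equals $t_0$ on an interval of length $t/(2t_0)$. Then $\langle\gamma(\nabla u)\rangle=t$, and Lemma \ref{cut} (b) gives $Q\gamma(S_t)\leq t-\eps t/(2t_0)$.
\end{proof}

Up to a positive factor and an additive constant, Knowles' power-law material \cite{Kn} is (\ref{gnh}) with
\begin{equation}
\hat W(t)=(1+\varkappa t^2/p)^p,\qquad\varkappa>0.\label{knowles}
\end{equation}
It is strongly elliptic for $p\geq\frac12$. For $p=\frac12$ it is a multiple of $W_c$ with $c=n-1/(2\varkappa)$. So for $n=3$ and $p=\frac12$, all homogeneous deformations are minimizers in the class $\mathcal B$ iff $\varkappa\leq\frac16$. For $n\geq4$ the competitors have bounded gradients, and faster growth can be allowed.

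\begin{corollary}\label{models}
Let $n\geq4$. The following energies are rank-one convex on $\SL(n)$ and are not quasiconvex.

\emph{(a)} The energy given by (\ref{knowles}), for fixed $\varkappa>1/(2n)$ and all $p\geq\frac12$ close enough to $\frac12$.

\emph{(b)} The energy $\hat W^{**}(\gamma(F))$, for fixed $\mu,\nu>0$ and all large $\alpha$, where $\hat W^{**}$ is the convex envelope on $[0,\infty)$ of the Gao--Ogden function
\[
\hat W(t)=\tfrac12\mu t^2+\tfrac12\nu\big(\tfrac12t^2-\alpha t\big)^2.
\]
\end{corollary}

\begin{proof}
Both are convex nondecreasing functions of $\gamma$, hence rank-one convex. A strict inequality $\int_UW(S_t\nabla w)<W(S_t)$ with $w\in\mathcal D$ persists under locally uniform perturbation of $W$. This proves (a).

For (b) let $2\mu<\nu\alpha^2$ and $t_\pm:=\alpha\pm\sqrt{\alpha^2-2\mu/\nu}$. As in \cite{VZ},
\[
\hat W(t)=\alpha\mu t-\frac{\mu^2}{2\nu}+\frac\nu8(t-t_-)^2(t-t_+)^2.
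\]
Using the values at $0$ and $t_+$, we get $\alpha\mu t-\mu^2/(2\nu)\leq\hat W^{**}(t)\leq\alpha\mu t$ on $[0,t_+]$. So $\hat W^{**}(t)/(\alpha\mu)\to t$ locally uniformly as $\alpha\to\infty$, and Corollary \ref{sharp} (b) applies.
\end{proof}

We return to the tube $\Omega:=\{x\in\R^2:a<|x|<b\}\times(0,1)^{n-2}$, where $0<a<b$. An azimuthal shear turns the circle of radius $r$ through an angle $\phi(r)$, with $\phi(a)=0$. Under a shear traction $\tau_\theta>0$ on the outer wall, the functional of \cite{GO,VZ} is
\begin{equation}
2\pi\int_a^b\big[\hat W(r|\phi'|)-\tau(r)\,r\phi'\big]r\,dr,\qquad\tau(r):=b^2\tau_\theta/r^2.\label{P}
\end{equation}
Take $W=W_c$ with $c<n$, that is, $\hat W(t)=\sqrt{t^2+n-c}$. If $\tau(a)<1$, pointwise minimization shows that (\ref{P}) has a unique minimizer, given by
\[
r\bar\phi'(r)=\tau(r)\sqrt{\frac{n-c}{1-\tau(r)^2}}.
\]
Let $\bar u$ be the corresponding smooth deformation of $\Omega$.

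\begin{corollary}\label{tube}
Let $n\geq3$, $0<c<n$, and let $\tau(a)<1$ be close enough to $1$. There are deformations, equal to $\bar u$ near $\partial\Omega$ and arbitrarily close to it in $L^\infty$, whose energy is strictly smaller. They are smooth volume-preserving diffeomorphisms if $n\geq4$. If $n=3$, they are $W^{1,1}$ maps with Jacobian $1$ a.e.\ that are measure-preserving bijections up to null sets.
\end{corollary}

\begin{proof}
At some $x_0\in\Omega$ near the inner wall, $t:=r\bar\phi'(r)\geq t_0$. In suitable coordinates in the source and in the target, $x_0=0$ and $\nabla\bar u(0)=S_t$. Take $w$ as in (\ref{Q}) with $\int_UW_c(S_t\nabla w)<W_c(S_t)$, extended by the identity. Put $u_\rho(x):=\bar u(\rho w(x/\rho))$. The work of the traction is unchanged, and by dominated convergence
\[
\rho^{-n}\int_\Omega\big[W_c(\nabla u_\rho)-W_c(\nabla\bar u)\big]\longrightarrow\int_UW_c(S_t\nabla w)-W_c(S_t)<0
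\]
as $\rho\to0$.
\end{proof}

\section{Some comments on earlier work}

\emph{Discussion of \cite{GO,VZ}.} The results of \cite{VZ} concern the functional (\ref{P}), with the quartic $\hat W$, and are not affected. Corollary \ref{tube} shows that their pointwise argument cannot by itself give minimality among general deformations, even when $\hat W$ is strictly convex. The localization used in its proof is the classical one of Meyers \cite{Me}.

\medskip

\emph{Discussion of the planar theory.} For $n=2$, Martin, Voss, Ghiba and Neff \cite{MVGN} showed that the quasiconvex envelope of (\ref{gnh}) is obtained by convexifying the even extension of $\hat W$. By Corollary \ref{models} (b), for $n\geq4$ this formula need not produce a quasiconvex function. We do not determine the envelope of the Gao--Ogden energy itself.

\medskip

\emph{Discussion of Morrey's problem.} \v Sver\'ak \cite{Sv} gave the first rank-one convex function that is not quasiconvex; see \cite{ABGP} for recent examples. The closest result in elasticity is the frame-indifferent example of Conti, Dolzmann and Dondl \cite{CDD} on $\R^{3\times3}$, which is built around \v Sver\'ak's three modes. These functions are constructed for the purpose. The energies treated here are standard constitutive laws, which are isotropic, frame-indifferent and incompressible, and depend on one invariant. On the other hand, \cite{CDD} disproves classical quasiconvexity in dimension three, and we do so only for $n\geq4$.

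\medskip

\emph{Discussion of the method.} The use of divergence-free flows to keep the determinant fixed, as in Lemma \ref{cut}, is standard; see \cite{MSv}. Lemma \ref{tubes} draws on three known ideas: Shnirelman's transport of small cells along thin disjoint tubes \cite{Sh}, the periodic flows of Anosov and Katok \cite{AK}, and the fields concentrated near lines of Modena and Sz\'ekelyhidi \cite{MSz}.

A difference between $n=3$ and $n\geq4$ is also familiar for $W^{1,1}$ homeomorphisms, where linking of curves gives rigidity in dimension three \cite{HM} that is absent from dimension four on \cite{HV}. Our three-dimensional maps satisfy the injectivity condition of Ciarlet and Ne\v cas \cite{CN}. Since their needles pass through other parts of the body, we do not claim the stronger condition (INV) of \cite{MSp}.

\section{Conclusions}

\begin{itemize}
\item For $n\geq4$, the amount of shear $\sqrt{|F|^2-n}$ is rank-one convex on $\SL(n)$ but is not quasiconvex at any nontrivial simple shear. The energy $\sqrt{|F|^2-c}$, $c\leq n$, is quasiconvex iff $c\leq0$.
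\item For $n=3$ the same statements hold with volume-preserving, almost everywhere bijective $W^{1,1}$ competitors.
\item In these classes, the unique minimizer among azimuthal shears of a strongly elliptic tube need not be a local minimizer for the $L^\infty$ distance.
\item We have not decided whether $\sqrt{|F|^2-3}$ is quasiconvex on $\SL(3)$ when only diffeomorphisms compete.
\end{itemize}

\end{document}
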